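# Delayed Feedback over Gaussian Noise Channels Gains at Most Half a Bit per Noise State per Round Trip

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider a power-constrained $d$-dimensional channel with feedback delayed by $\nu$ channel uses. The noise is stationary and Gaussian, with a log-integrable spectral density. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between its past and its future. We show that the feedback raises the capacity by at most $\frac1{2\nu}\sum_{i\le d\nu}\log(1+\rho_i)$. For noise with $k$ states the gain is therefore at most $k/(2\nu)$ bits, whatever the power, the dimension and the correlation time. Over vector channels this bound is the exact supremum when $\nu$ divides $k$, and it is asymptotically exact as $k\to\infty$, uniformly in $\nu$. For scalar channels the largest gain is of order $\min(1,k/\nu)$. We also prove an area theorem: the sum of the gains over all delays is at most an absolute constant times $\sum_i\rho_i$. If the spectrum is bounded away from zero and stays below the water level by a positive margin, a reverse inequality holds. In that case the gains are summable if and only if the canonical correlations are.

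## I. INTRODUCTION

Feedback does not increase the capacity of a memoryless channel [1]. For colored Gaussian noise it can at most double the capacity [2], and Cover and Pombra [3] showed that it adds at most half a bit per real channel use. These bounds were refined in [4], [5]. The instantaneous-feedback capacity has been characterized through Kalman filtering [6], a spectral variational problem [7], and, for vector state-space noise, a convex program [8]. The structure of the optimizers is studied in the recent papers [9], [10].

Less is known when the feedback is *delayed*. A finite-blocklength upper bound is due to Yanagi [11]. For autoregressive moving-average (ARMA) noise, Yang and Kavčić [12] absorbed the delay into the channel state and expressed the best stationary rate through a Riccati equation. Sabag, Kostina and Hassibi [13] obtained a convex program, and observed numerically that one extra unit of delay can remove much of the gain. These programs grow with the delay and are solved one channel at a time. They leave open how much feedback of a given delay can be worth, and which property of the noise decides this.

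For time-varying channels the usual yardstick is the correlation time [14]. We show that for additive Gaussian noise, a long correlation time alone cannot sustain the gain in bits per channel use. Let $g_\nu$ be the capacity gain at delay $\nu$, and let $\rho_i\in[0,1]$ be the past–future canonical correlations of the noise. For $d$-dimensional stationary noise with a log-integrable spectral density, we prove the following.

1) The gain–delay product satisfies $\nu g_\nu\le\frac12\sum_{i\le d\nu}\log(1+\rho_i)$. Replacing every $\rho_i$ by 1 gives the bound of [3]. The inequality follows from a bound on the value of one feedback round, which needs no stationarity (Theorems 1 and 2).

2) For noise with $k$ states, $g_\nu\le k/(2\nu)$ bits. This bound is (Theorem 3)
   a) sharp over vector channels, exactly when $\nu$ divides $k$ and asymptotically as $k\to\infty$, and
   b) sharp within a factor of 10 over scalar ARMA channels when $\nu\ge k$.

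3) The area under the gain–delay curve satisfies $\sum_\nu g_\nu\le A\sum_i\rho_i$ with an absolute constant $A$. The reverse inequality holds, with an explicit channel-dependent constant, when the spectrum is bounded away from zero and lies below the water level by a positive margin (Theorem 4).

The first result applies the covariance comparison of [3] one round at a time, backward in time and conditionally on the earlier outputs. The last one combines a new dual bound with Peller's description of trace-class Hankel operators [15].

**Notation:** Logarithms are natural unless bits are specified. We put $z=e^{\mathrm i\omega}$, and $\int$ without a domain is the average over $\omega\in[-\pi,\pi]$. Convolution $*$ and the measure $|\cdot|$ of an arc are normalized in the same way. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Hardy spaces are $\mathcal H^2$ and $\mathcal H^\infty$. For $F=\sum_{j\ge0}F_jz^j$, the block Hankel matrix is $\Gamma_F=(F_{a+b+1})_{a,b\ge0}$. The closed linear span of a family of random variables is $[\,\cdot\,]$, and $\Pi_{\mathcal B}$ is the orthogonal projection onto $\mathcal B$. The letter $A$ denotes absolute constants, which may change from line to line.

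## II. CHANNEL MODEL AND CANONICAL CORRELATIONS

The channel is
$$Y_t=X_t+Z_t\in\mathbb R^d. \tag{1}$$
We assume the following.

1) The noise is a zero-mean stationary Gaussian process, independent of the message $\mathcal M$. It has a spectral density $S$ with $\int\log\det S>-\infty$.

2) The input $X_t$ is a function of $\mathcal M$ and $Y_1^{t-\nu}$, where $\nu\ge1$.

3) A code of length $n$ satisfies $\sum_{t=1}^n\mathrm E|X_t|^2\le nP$, where $P>0$.

By [16], $Z_t=\sum_{j\ge0}H_jW_{t-j}$, where $W$ is white with identity covariance and has the same past as $Z$. The function $H=\sum_jH_jz^j$ is outer, and $S=HH^*$.

The capacity without feedback is given by water-filling [17]:
$$C=\frac12\int\log\frac{\det S^\circ}{\det S},\qquad S^\circ=\max(\lambda I,S),\qquad\int\operatorname{tr}(S^\circ-S)=P. \tag{2}$$
The maximum acts on eigenvalues, and $\lambda$ is the water level. We write $C_\nu$ for the delayed-feedback capacity and define the *gain* $g_\nu=C_\nu-C\ge0$.

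As in [3], [11], it suffices to consider Gaussian sources $X_1^n=V+BZ_1^n$, where $V$ is independent of the noise and $B_{ts}=0$ for $s>t-\nu$. Thus
$$C_\nu=\lim_{n}C_{\nu,n}=\sup_nC_{\nu,n},\qquad C_{\nu,n}=\max\frac{h(Y_1^n)-h(Z_1^n)}n, \tag{3}$$
where the maximum is over such sources of power at most $P$. With $B=0$, the same formula gives $C$.

We recall the reason. For any code, $I(\mathcal M;Y_1^n)=h(Y_1^n)-h(Z_1^n)$. A linear function of the noise that is orthogonal to $Z_1^{t-\nu}$ is independent of $X_t$. The Gaussian source with the same covariances therefore has the stated form, and its output entropy is at least as large. Fano's inequality gives $C_\nu\le\liminf_n C_{\nu,n}$. Conversely, using the same $B$ on successive blocks creates a stationary Gaussian channel without feedback from $V$ to $Y$. With independent blocks $V$, its information rate is at least $I(V;Y_1^n)$ per block, so $C_\nu\ge C_{\nu,n}$.

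A *stationary source* is a pair $(\xi,\Sigma)$ of $d\times d$ matrix functions with real Fourier coefficients, where $\xi\in z^\nu\mathcal H^2$ and $\Sigma\succeq0$ is integrable. It represents the input $\xi W+V$, where $V$ is independent of $W$ and has spectrum $\Sigma$. Its power is $\int\operatorname{tr}(\Sigma+\xi\xi^*)$, and its rate is
$$\mathcal I(\xi,\Sigma)=\frac12\int\log\frac{\det S_Y}{\det S},\qquad S_Y=\Sigma+(H+\xi)(H+\xi)^*. \tag{4}$$
We need the following delayed, vector version of Kim's characterization [7].

*Lemma 1:* a) $C_\nu$ is at most the supremum of (4) over stationary sources of power at most $P$. b) If $S$ and $S^{-1}$ are bounded, then every bounded stationary source of power at most $P$ has rate at most $C_\nu$. (proof in Appendix A) □

*Definition 1:* Let $\mathcal A$ and $\mathcal B$ be spaces of zero-mean random variables, with $\mathcal B$ closed. Their *canonical correlations* are the singular values of $\Pi_{\mathcal B}|_{\mathcal A}$:
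$$\rho_i(\mathcal A,\mathcal B)=\sup_{\substack{\mathcal A_0\subset\mathcal A\\ \dim\mathcal A_0=i}}\ \min_{0\ne a\in\mathcal A_0}\frac{\|\Pi_{\mathcal B}a\|}{\|a\|}. \tag{5}$$
The value is 0 if $\dim\mathcal A<i$. For the noise we put $\rho_i=\rho_i([Z_t:t\ge0],[Z_t:t<0])$. The *order* $k$ of the noise is the number of nonzero $\rho_i$. □

These quantities are classical [18], [19], and have the following properties.

I) They cannot decrease when either space is enlarged. They do not change when $\mathcal A$ is replaced by its closure, and they vanish for $i>\dim\mathcal B$.

II) If $\mathcal U$, $\mathcal V$ and $\mathcal A+\mathcal B$ are mutually orthogonal, then $\rho_i(\mathcal A\oplus\mathcal U,\mathcal B\oplus\mathcal V)=\rho_i(\mathcal A,\mathcal B)$.

III) The order equals the rank of $\Gamma_H$, which is the smallest state dimension of a linear model of the noise. For scalar ARMA noise with autoregressive order $K$ and moving-average order $M$, we have $k\le\max(K,M)$.

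## III. THE GAIN–DELAY PRODUCT

### A. The Value of One Feedback Round

*Lemma 2:* If $\mathcal C$ is a closed subspace of $\mathcal B$, then $\rho_i((I-\Pi_{\mathcal C})\mathcal A,\mathcal B)\le\rho_i(\mathcal A,\mathcal B)$. □

*Proof:* Let $a\in\mathcal A$, $\tilde a=a-\Pi_{\mathcal C}a\ne0$ and $c=\|\Pi_{\mathcal C}a\|^2$. Then
$$\frac{\|\Pi_{\mathcal B}\tilde a\|^2}{\|\tilde a\|^2}=\frac{\|\Pi_{\mathcal B}a\|^2-c}{\|a\|^2-c}\le\frac{\|\Pi_{\mathcal B}a\|^2}{\|a\|^2}.$$
Every $i$-dimensional subspace of $(I-\Pi_{\mathcal C})\mathcal A$ is the image of an $i$-dimensional subspace of $\mathcal A$. The claim follows from (5). ∎

*Lemma 3:* Let $T$ and $\Xi$ be zero-mean random vectors of equal dimension, with $\operatorname{cov}T+\operatorname{cov}\Xi$ nonsingular. Then
$$\det\operatorname{cov}(T+\Xi)\le\det(\operatorname{cov}T+\operatorname{cov}\Xi)\prod_i\bigl(1+\rho_i([T],[\Xi])\bigr). \tag{6}$$
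□

*Proof:* Write $T=F_1\alpha$ and $\Xi=F_2\beta$, where the entries of $\alpha$ and $\beta$ are orthonormal bases of $[T]$ and $[\Xi]$. Put $F=(F_1\ F_2)$, so that $FF^{\mathrm T}=\operatorname{cov}T+\operatorname{cov}\Xi$. The matrix $O=(FF^{\mathrm T})^{-1/2}F$ has orthonormal rows. The ratio of the determinants in (6) is
$$\det\left(O\begin{pmatrix}I&\mathrm E\alpha\beta^{\mathrm T}\\ \mathrm E\beta\alpha^{\mathrm T}&I\end{pmatrix}O^{\mathrm T}\right).$$
The middle matrix is positive semidefinite, and its $i$th largest eigenvalue is at most $1+\rho_i([T],[\Xi])$. By Cauchy interlacing, its compression by $O$ has the same two properties. ∎

*Theorem 1 (Value of a round):* Let $Z=(Z^{(1)},\dots,Z^{(L)})$ be any nonsingular zero-mean Gaussian vector, divided into blocks of dimensions $n_1,\dots,n_L$. Let $Y=X+Z$, where $X^{(l)}$ is a square-integrable function of $Y^{(<l)}$ and a message $\mathcal M$ independent of $Z$. Let $U$ be independent of $(\mathcal M,Z)$, with independent blocks $U^{(l)}\sim N(0,\operatorname{cov}X^{(l)})$. Then
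$$I(\mathcal M;Y)\le I(U;U+Z)+\frac12\sum_{l=2}^L\sum_{i=1}^{n_l}\log\bigl(1+\rho_i^{(l)}\bigr), \tag{7}$$
where $\rho_i^{(l)}=\rho_i([Z^{(\ge l)}],[Z^{(<l)}])$. □

*Proof:* By the argument following (3), it suffices to bound $h(Y)-h(Z)$ when $X=V+BZ$. Here $B$ is strictly block lower triangular, and $V$ is zero-mean Gaussian and independent of $(Z,U)$. Put $\hat Y=U+Z$ and
$$D_l=\log\det\operatorname{cov}\bigl(Y^{(\le l)},\hat Y^{(>l)}\bigr).$$
Then $D_L-D_0=2h(Y)-2h(\hat Y)$.

Fix $l$, and let $\mathcal C=[Y^{(<l)}]$ and $\mathcal B=[V,Z^{(<l)}]$, so that $\mathcal C\subset\mathcal B$. Define
$$T=(I-\Pi_{\mathcal C})\bigl(Z^{(l)},\hat Y^{(>l)}\bigr),\qquad\Xi=(I-\Pi_{\mathcal C})\bigl(X^{(l)},0\bigr).$$
The vector $(Y^{(<l)},Z^{(l)},\hat Y^{(>l)})$ is an invertible linear function of $Z$ plus an independent vector. Hence $\operatorname{cov}T$ is nonsingular. Taking Schur complements gives
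$$D_l-D_{l-1}=\log\frac{\det\operatorname{cov}(T+\Xi)}{\det\bigl(\operatorname{cov}T+\operatorname{cov}(U^{(l)},0)\bigr)}\le\log\frac{\det\operatorname{cov}(T+\Xi)}{\det(\operatorname{cov}T+\operatorname{cov}\Xi)}. \tag{8}$$
The inequality holds because removing a projection reduces a covariance matrix.

Since $[\Xi]\subset\mathcal B$, Lemma 2 and properties I and II give
$$\rho_i([T],[\Xi])\le\rho_i([T],\mathcal B)\le\rho_i([Z^{(\ge l)},U],\mathcal B)=\rho_i^{(l)}.$$
The left side vanishes for $i>n_l$, and the right side vanishes for $l=1$. Applying Lemma 3 in (8) and summing over $l$ proves (7). ∎

*Theorem 2 (Gain–delay product):* For the channel (1), every $P>0$ and every $\nu\ge1$,
$$g_\nu\le\frac1{2\nu}\sum_{i=1}^{d\nu}\log(1+\rho_i). \tag{9}$$
In particular, for noise of order $k$,
$$g_\nu\le\frac12\min\Bigl(d,\frac k\nu\Bigr)\quad\text{bits per channel use}. \tag{10}$$
□

*Proof:* Divide $n=L\nu$ channel uses into blocks of length $\nu$. The inputs in a block depend only on the message and on outputs of earlier blocks. Theorem 1 applies with $n_l=d\nu$, and $\rho_i^{(l)}\le\rho_i$ by property I. The source $U$ uses no feedback and meets the power constraint, so $I(U;U+Z)\le nC$. Divide by $n$ and let $L\to\infty$. ∎

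For the scalar ARMA channels of [12], the gain is thus at most $\max(K,M)/(2\nu)$ bits, however close the poles and zeros are to the unit circle. For first-order autoregressive noise with coefficient $\beta$, it is at most $\log(1+|\beta|)/(2\nu)$.

The theorem also sharpens [3] for instantaneous feedback. A scalar channel gains at most $\frac12\log(1+\rho_1)$, and a vector channel gains at most $k/2$ bits regardless of its dimension. Since the encoder can simulate an independent impairment of the feedback link, (9) also covers noisy, quantized or lossy feedback with delay at least $\nu$.

### B. Sharpness

We begin with a general lower bound. Define
$$e_\nu=\sup\Bigl\{\int\operatorname{tr}(f^*H):\ f\in z^\nu\mathcal H^\infty,\ \|f\|\le1\text{ a.e.}\Bigr\}, \tag{11}$$
where $f$ is $d\times d$ with real coefficients. The sequence $e_\nu$ is nonnegative and nonincreasing.

*Lemma 4:* Suppose that $s_0I\preceq S\preceq s_1I$ with $0<s_0\le s_1<\lambda$. Put $\gamma=\sqrt\lambda-\sqrt{s_1}$. Then
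$$g_\nu\ge\frac d2\log\Bigl(1+\frac{2\gamma e_\nu}{d\lambda}\Bigr)\ge\frac{2\gamma}{3\lambda}e_\nu. \tag{12}$$
□

*Proof:* Take $f$ as in (11) with $\kappa=\int\operatorname{tr}(f^*H)\ge0$. Put
$$\xi=\gamma f,\qquad\lambda'=\lambda+2\gamma\kappa/d,\qquad\Sigma=\lambda'I-(H+\xi)(H+\xi)^*.$$
Since $\|H+\xi\|\le\sqrt\lambda$, we have $\Sigma\succeq0$. The power is $d\lambda'-\int\operatorname{tr}S-2\gamma\kappa=P$. Moreover $S_Y=\lambda'I$ and $S^\circ=\lambda I$, so Lemma 1b gives the first inequality.

Since $e_\nu\le d\sqrt{s_1}$, we have $2\gamma e_\nu/(d\lambda)\le1/2$. The second inequality follows from $\log(1+x)\ge2x/3$ on $[0,1/2]$. ∎

The next lemma says that an all-pass filter of degree $k$ can imitate a delay of at least $\nu$ on a fraction $k/\nu$ of the band.

*Lemma 5:* There is a sequence $\eta_k\to0$ with the following property. For all $\nu>k\ge3$ there are a Blaschke product $\Theta$ of degree at most $k$, a scalar $f\in z^\nu\mathcal H^\infty$ with $|f|\le1$, both with real coefficients, and an arc $\Lambda$ such that
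$$|\Lambda|\ge(1-\eta_k)\frac k\nu,\qquad\int|f\bar\Theta-1_\Lambda|\le\eta_k\frac k\nu. \tag{13}$$
(proof in Appendix B) □

For $k\ge1$, let $\Delta(k,\nu)$ be the supremum of $g_\nu$, in bits, over all dimensions, all powers and all noises of order at most $k$. Let $\Delta_1(k,\nu)$ be the same supremum restricted to $d=1$.

*Theorem 3 (Sharpness):*

a) Fix $\nu$ and $r_1,\dots,r_m\in(0,1)$. Consider the $2m$-dimensional channels whose nonzero canonical correlations are $r_1,\dots,r_m$, each repeated $\nu$ times. The supremum of $g_\nu$ over these channels and all powers equals the right side of (9). Consequently $\Delta(k,\nu)=k/(2\nu)$ whenever $\nu$ divides $k$.

b) As $k\to\infty$, $\Delta(k,\nu)=(1-o(1))\,k/(2\nu)$, uniformly in $\nu\ge1$.

c) For all $k,\nu\ge1$,
$$\frac1{10\lceil\nu/k\rceil}\le\Delta_1(k,\nu)\le\frac12\min\Bigl(1,\frac k\nu\Bigr).$$
□

*Proof:* All upper bounds follow from Theorem 2. For a) and b) we use a quiet subchannel that reveals in advance the noise of a second subchannel. Let $\Theta$ be a finite Blaschke product with real coefficients, let $r\in(0,1)$, and let $\delta>0$ be small. Put
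$$H=\begin{pmatrix}\delta&0\\ r\Theta/\sqrt2&\sqrt{(1-r^2)/2}\end{pmatrix}. \tag{14}$$
Both $H$ and $H^{-1}$ belong to $\mathcal H^\infty$, so $H$ is outer.

We first compute the canonical correlations. Write $W=(W',W'')$. The future of $Z$ is the orthogonal sum of $[W'_t:t\ge0]$ and the space of variables
$$r\sum_{b\ge0}(\Gamma_\Theta x)_bW'_{-1-b}+\sqrt{1-r^2}\sum_{t\ge0}x_tW''_t,\qquad x\in\ell^2.$$
The first sum is the projection onto the past. The matrix $\Gamma_\Theta$ is a partial isometry of rank $\deg\Theta$, because $\Gamma_\Theta\Gamma_\Theta^*$ is the projection onto $\mathcal H^2\ominus\Theta\mathcal H^2$. Hence exactly $\deg\Theta$ canonical correlations are nonzero, and all of them equal $r$.

Take $P=3/2$. Since $\operatorname{tr}S=1/2+\delta^2$, we have $S^\circ=(1+\delta^2/2)I$. For $f\in z^\nu\mathcal H^\infty$ with real coefficients and $|f|\le1$, use the source
$$\xi=\begin{pmatrix}0&0\\ f/\sqrt2&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0\\0&(1-|f|^2)/2\end{pmatrix}.$$
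Its power is $3/2$. As $\delta\to0$, its output spectrum tends uniformly to $\operatorname{diag}(1,\,1+r\operatorname{Re}f\bar\Theta)$. By Lemma 1b,
$$\liminf_{\delta\to0}g_\nu\ge\frac12\int\log(1+r\operatorname{Re}f\bar\Theta). \tag{15}$$
Several independent channels (14) with a common $\delta$ and power $3/2$ each have the same water level. When they are used in parallel, their lists of canonical correlations are merged and the bounds (15) add.

a) Use $m$ such channels with $\Theta=f=z^\nu$ and $r=r_1,\dots,r_m$. The bounds (15) add to $\frac12\sum_j\log(1+r_j)$. Letting every $r_j\to1$ gives the last assertion.

b) First let $k<\nu$, with $k$ large, and take $\Theta$ and $f$ from Lemma 5. The function $\log(1+ry)$ has Lipschitz constant at most $1/(1-r)$ on $[-1,1]$. So the right side of (15) is at least
$$\frac k{2\nu}\Bigl((1-\eta_k)\log(1+r)-\frac{\eta_k}{1-r}\Bigr).$$
With $r=1-\sqrt{\eta_k}$, this is at least $(1-\epsilon_k)k/(2\nu)$ bits, where $\epsilon_k\to0$ does not depend on $\nu$. For small $k$ we put $\epsilon_k=1$.

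In general, write $k=q\nu+k'$ with $0\le k'<\nu$. Combine $q$ channels from a) with the channel just constructed for $k'$, which is omitted if $k'$ is small. The shortfall from $k/(2\nu)$ is at most $\max_{j\le k}j\epsilon_j/(2\nu)=o(k)/\nu$.

c) Put $m=\lceil\nu/k\rceil$, $\beta=\sqrt{1-1/m}$ and
$$H=\frac14\Bigl(1+0.99\,\frac{z^k-\beta}{1-\beta z^k}\Bigr).$$
This outer function defines scalar ARMA noise of order at most $k$. Apply Lemma 4 with $s_1=1/4$ and $\lambda=1$, so that $\gamma=1/2$. Taking $f=z^{mk}$ in (11) gives
$$e_\nu\ge\frac{0.99}4(1-\beta^2)\beta^{m-1}\ge\frac{0.99}{4m\sqrt e}\ge\frac{0.15}m.$$
Hence $g_\nu\ge\frac12\log(1+0.15/m)\ge\frac1{2m}\log1.15$, which exceeds $1/(10m)$ bits. ∎

## IV. THE AREA UNDER THE GAIN–DELAY CURVE

The bound $k/(2\nu)$ is not summable in $\nu$. We now show that the gains of any one channel of finite order are summable, with a sum of at most $Ak$. The block argument of Section III loses too much for this purpose, so we work in the frequency domain.

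### A. Channel Normalization

Scaling the input and the noise together changes neither $g_\nu$ nor $\rho_i$. In this subsection and the next we therefore assume $\lambda=1$.

Let $U$ be white Gaussian noise with identity covariance, independent of $Z$. Let $\Phi$ be the outer factor of the spectrum of $U+Z$, so that $\Phi\Phi^*=I+S$. The innovations $\tilde W$ of $U+Z$ are obtained causally from $(U,W)$ by the filter
$$G=(G_X\ \ G_W)=(\Phi^{-1}\ \ \Phi^{-1}H),\qquad GG^*=I. \tag{16}$$
This is the normalized coprime factorization of robust control [20]. The filter $G$ is bounded even when $S$ is not.

*Lemma 6:* The $i$th singular value of $\Gamma_G$ is at most $\rho_i$. □

*Proof:* The matrix $\Gamma_G$ is the cross-covariance of two orthonormal families, $(\tilde W_t)_{t\ge0}$ and $(U_t,W_t)_{t<0}$. Its singular values are therefore $\rho_i([\tilde W_t:t\ge0],\mathcal B)$, where $\mathcal B=[U_t,Z_t:t<0]$. Let $\mathcal C=[U_t+Z_t:t<0]\subset\mathcal B$. The space $[\tilde W_t:t\ge0]$ is the closure of $(I-\Pi_{\mathcal C})[U_t+Z_t:t\ge0]$. Lemma 2 and properties I and II complete the proof. ∎

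### B. A Dual Bound

Let $J_\nu(t)$ be the Jackson kernel. It is the multiple of $(\sin(mt/2)/\sin(t/2))^4$ with mean 1, where $m=\lceil\nu/2\rceil$. It is an even, nonnegative trigonometric polynomial of degree less than $\nu$. For $|t|\le\pi$ it satisfies $J_\nu(t)\le A\min(\nu,\nu^{-3}t^{-4})$ [21]. Consequently
$$\sum_{\nu\ge1}J_\nu(t)\le\frac A{t^2},\qquad\int|t|J_\nu(t)\le\frac A\nu. \tag{17}$$

*Lemma 7:* For every $\nu\ge1$,
$$g_\nu\le12\int\|G-J_\nu*G\|_1+48\iint J_\nu(\omega-\omega')\,\|G(\omega)-G(\omega')\|_2^2. \tag{18}$$
□

*Proof:* For constant complex matrices $\xi$ and $\Sigma\succeq0$, define
$$R=\begin{pmatrix}\Sigma+\xi\xi^*&\xi\\ \xi^*&I\end{pmatrix},\qquad\ell_\omega(\xi,\Sigma)=\log\det(GRG^*)-\operatorname{tr}(\Sigma+\xi\xi^*),$$
where $G=G(\omega)$. Note that $GRG^*=G_XS_YG_X^*$. Let $\ell^\circ(\omega)=\ell_\omega(0,S^\circ-S)$ be the water-filling value. By (2) and (4), a stationary source of power at most $P$ satisfies
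$$2(\mathcal I-C)\le\int\bigl(\ell_\omega(\xi(\omega),\Sigma(\omega))-\ell^\circ(\omega)\bigr). \tag{19}$$

*Step 1: the dual variables.* Put $\Omega=(G_XS^\circ G_X^*)^{-1}$ and $\psi=(S^\circ)^{-1}H$. Then $\|\psi\|\le1$, and
$$G_X^*\Omega G_X\preceq I,\qquad G_X^*\Omega G_W=\psi,\qquad\ell^\circ=-\log\det\Omega-d+\operatorname{tr}(\Omega G_WG_W^*). \tag{20}$$
The last identity uses $\operatorname{tr}((S^\circ)^{-1}S)=d-\operatorname{tr}(S^\circ-S)$.

By polar decomposition, $G_X=O(I+S)^{-1/2}$ with $O$ unitary. Hence $Q=G_WG_W^*$ equals $OS(I+S)^{-1}O^*$, and
$$\Omega=\chi(Q),\qquad\chi(x)=1/\max(x,1-x).$$
On $[0,1]$, the function $\chi$ takes values in $[1,2]$ and has Lipschitz constant 4. A Lipschitz function of a Hermitian matrix has the same Lipschitz constant in the Frobenius norm. With primes denoting values at $\omega'$, we obtain
$$\|\Omega\|\le2,\qquad\|\Omega-\Omega'\|_2\le8\|G-G'\|_2. \tag{21}$$

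*Step 2: use of the delay.* The function $q=J_\nu*\psi$ has degree less than $\nu$, and $\|q\|\le1$. Thus $\int\operatorname{tr}(\xi^*q)=0$ for every $\xi\in z^\nu\mathcal H^2$. We may therefore replace $\ell_\omega$ in (19) by
$$\ell_\omega(\xi,\Sigma)-2\operatorname{Re}\operatorname{tr}(\xi^*q(\omega)). \tag{22}$$

Fix $\omega$ and maximize (22) over constant matrices. The function is upper semicontinuous and tends to $-\infty$ at infinity, so a maximizer exists. At a maximizer $S_Y$ is nonsingular, and the first-order conditions are
$$S_Y^{-1}\preceq I,\qquad(I-S_Y^{-1})\Sigma=0,\qquad\xi=S_Y^{-1}(H+\xi)-q.$$
Since $(H+\xi)(H+\xi)^*\preceq S_Y$, we get $\|S_Y^{-1}(H+\xi)\|\le1$, and so $\|\xi\|\le2$. Also $\Sigma=S_Y^{-1}\Sigma S_Y^{-1}\preceq S_Y^{-1}\preceq I$. The maximizer therefore satisfies
$$\|R\|\le6. \tag{23}$$

*Step 3: comparison with neighboring frequencies.* Keep this maximizer fixed. For almost every $\omega'$, concavity of $\log\det$ gives
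$$\log\det(GRG^*)\le-\log\det\Omega'-d+\operatorname{tr}(\Omega'GRG^*).$$
Since $(G-G')R(G-G')^*\succeq0$,
$$\operatorname{tr}(\Omega'GRG^*)\le\operatorname{tr}(\Omega'G'RG'^*)+2\operatorname{Re}\operatorname{tr}\bigl(\Omega'(G-G')RG^*\bigr).$$
Expanding $G'RG'^*$ and using (20) at $\omega'$, we obtain
$$\ell_\omega(\xi,\Sigma)-2\operatorname{Re}\operatorname{tr}(\xi^*\psi')\le\ell^\circ(\omega')+2\operatorname{Re}\operatorname{tr}\bigl(\Omega'(G-G')RG^*\bigr).$$

Average over $\omega'$ with weight $J_\nu(\omega-\omega')$. The left side becomes the maximum of (22). On the right, write $\Omega'=\Omega+(\Omega'-\Omega)$, and note that $\Omega$, $R$ and $G$ do not depend on $\omega'$. By (21) and (23), the maximum of (22) is at most
$$(J_\nu*\ell^\circ)(\omega)+24\|G-J_\nu*G\|_1+96\int J_\nu(\omega-\omega')\|G-G'\|_2^2,$$
where the last average is over $\omega'$. Substitute this bound into (19). The function $\ell^\circ$ is bounded and has the same mean as $J_\nu*\ell^\circ$, so these two terms cancel. Lemma 1a gives (18). ∎

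### C. Summation over the Delay

The next lemma restates Peller's theorem on trace-class Hankel operators [15, Ch. 6], together with the elementary Frobenius case. We prove it in this form to show that the constants do not depend on the dimension.

*Lemma 8:* For a matrix function $F\in\mathcal H^2$ with real coefficients,
$$\sum_{\nu\ge1}\int\|F-J_\nu*F\|_1\le A\|\Gamma_F\|_1, \tag{24}$$
$$\sum_{\nu\ge1}\iint J_\nu(\omega-\omega')\|F(\omega)-F(\omega')\|_2^2\le A\|\Gamma_F\|_2^2. \tag{25}$$
Moreover, the numbers (11) satisfy
$$\|\Gamma_H\|_1\le12\sum_{\nu\ge1}e_\nu. \tag{26}$$
(proof in Appendix C) □

*Theorem 4 (Area theorem):* There is an absolute constant $A$ such that, for every channel (1), in every dimension and at every power,
$$\sum_{\nu\ge1}(C_\nu-C)\le A\sum_{i\ge1}\rho_i. \tag{27}$$
In particular, the sum is at most $Ak$ for noise of order $k$. If $s_0I\preceq S\preceq s_1I$ with $0<s_0\le s_1<\lambda$, then also
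$$\sum_{\nu\ge1}(C_\nu-C)\ge\frac{\sqrt{s_0}\,(\sqrt\lambda-\sqrt{s_1})}{18\lambda}\sum_{i\ge1}\rho_i. \tag{28}$$
Under this condition, the two series converge or diverge together. □

*Proof:* For (27), assume that $\sum_i\rho_i<\infty$ and scale so that $\lambda=1$. Summing (18) and using (24) and (25) gives
$$\sum_\nu g_\nu\le A\bigl(\|\Gamma_G\|_1+\|\Gamma_G\|_2^2\bigr).$$
By Lemma 6 and $\rho_i\le1$, each term in parentheses is at most $\sum_i\rho_i$.

For (28), let $a=\sum_{t\ge0}x_t^{\mathrm T}Z_t$. Then $\|a\|\ge\sqrt{s_0}\|x\|$, and the projection of $a$ onto the past has norm $\|\Gamma_H^{\mathrm T}x\|$. By (5), $\sqrt{s_0}\sum_i\rho_i\le\|\Gamma_H\|_1$. Combining this with (26) and (12) proves (28). ∎

Since $g_\nu$ is nonincreasing, (27) also limits how often one channel can come close to the bound $k/(2\nu)$. For noise of order $k\ge1$, the inequality $\nu g_\nu\ge\epsilon k$ holds for at most $2A/\epsilon$ of the delays $\nu=1,2,4,8,\dots$.

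## V. CONCLUSION

We bounded the value of delayed feedback over Gaussian noise channels by the past–future canonical correlations of the noise. A round of feedback yields at most $\frac12\log(1+\rho_i)$ for each correlation, and hence at most half a bit for each noise state. This constant is optimal over vector channels at every delay. For scalar stationary channels we determined the largest gain only within a factor of 10, and the best constant remains open. The total gain over all delays is at most a fixed multiple of the sum of the canonical correlations. It is comparable to that sum when the spectrum is bounded away from zero and lies below the water level by a positive margin.

## APPENDIX

### A. Proof of Lemma 1

a) Repeat an optimal source for $C_{\nu,n}$ on all consecutive $n$-blocks of the time axis, with independent copies of $V$. The law of $(X,W)$ is $n$-periodic. By independence of the copies,
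$$h(Y_1^{ln})-h(Z_1^{ln})=I(V_1^{ln};Y_1^{ln})\ge l\,I(V_1^n;Y_1^n)=lnC_{\nu,n}.$$
So the entropy rate of $Y$ exceeds that of $Z$ by at least $C_{\nu,n}$.

Average the covariance of $(X,W)$ over the $n$ time shifts, and let $(\bar X,\bar W)$ be the stationary Gaussian process with the averaged covariance. It has a spectral density, because $(X,W)$, grouped into blocks, is a square-summable filter of white noise. The process $\bar W$ is white, and $\mathrm E\bar X_t\bar W_s^{\mathrm T}=0$ for $s>t-\nu$. Regressing $\bar X$ on $\bar W$ therefore gives a stationary source of power at most $P$.

The covariance of its output is the shift average of the covariance of $Y$. By concavity of $\log\det$, its output entropy rate is at least that of $Y$. The entropy rate formula for stationary Gaussian processes now gives $\mathcal I\ge C_{\nu,n}$, and (3) proves the claim.

b) Since $H$ is outer and $S^{-1}$ is bounded, $\xi H^{-1}=\sum_{j\ge\nu}B_jz^j$ belongs to $z^\nu\mathcal H^\infty$. Let $V$ be Gaussian with spectrum $\Sigma+\epsilon I$, independent of $Z$. Compare the inputs
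$$X_t=V_t+\sum_{j\ge\nu}B_jZ_{t-j},\qquad X'_t=V_t+\sum_{\nu\le j<t}B_jZ_{t-j}.$$
The second has the form required in (3). Since $S$ is bounded, $\mathrm E|X_t-X'_t|^2\to0$.

The two output covariance matrices on times $1,\dots,n$ thus differ by $o(n)$ in trace norm. Both are at least $\epsilon I$, so their log-determinants differ by $o(n)$. The input energies also differ by $o(n)$. Hence $\mathcal I(\xi,\Sigma)\le C_\nu(P+2d\epsilon)$. The capacity is finite, and it is concave in $P$ by time sharing. It is therefore continuous for $P>0$, and we may let $\epsilon\to0$. ∎

### B. Proof of Lemma 5

We may assume that $k$ is odd, since replacing $k$ by $k-1$ changes the required $\eta_k$ by $O(1/k)$. Put $p=\lceil\nu/\sqrt k\rceil$, $m=\nu+p$ and $a=k^{-1/m}$. Then $a\ge1/2$ and $1-a\le(\log k)/m$. The Blaschke product
$$\Theta_0=\frac{z^m-1/k}{1-z^m/k}$$
has zeros $ae^{2\pi\mathrm ij/m}$, and $|\Theta_0-z^m|\le2/(k-1)$ on the circle. Factor it as $\Theta_0=\Theta\Theta_1$, where $\Theta$ contains the $k$ zeros with $|j|\le(k-1)/2$. Both factors can be taken with real coefficients.

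Let $\Lambda=\{|\omega|\le\pi k/m\}$. Then $|\Lambda|=k/m=(1-O(k^{-1/2}))k/\nu$.

We next bound the total variation of $u=1_\Lambda\bar\Theta_1$. The phase derivative of a Blaschke factor is a Poisson kernel. At arc distance $t$ from the argument of its zero, it is at most $A(1-a)/t^2$. The arguments of the zeros of $\Theta_1$ lie at distances $(2l-1)\pi/m$ from $\Lambda$, with at most two zeros for each $l\ge1$. Such a zero contributes at most $A(\log k)\min(1/l,k/l^2)$ to the phase variation on $\Lambda$. Summing over $l$ and including the two jumps, the total variation of $u$ is at most $A\log^2k$.

Put $f=z^m(J_p*u)$. It has real coefficients, satisfies $|f|\le1$, and belongs to $z^\nu\mathcal H^\infty$ because $\deg J_p<p$. By (17), $\int|J_p*u-u|\le A(\log^2k)/p$. Since $z^mu\bar\Theta=1_\Lambda z^m\bar\Theta_0$,
$$\int|f\bar\Theta-1_\Lambda|\le\frac{A\log^2k}p+\frac{2|\Lambda|}{k-1}\le\frac{A\log^2k}{\sqrt k}\cdot\frac k\nu.$$
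This proves (13). ∎

### C. Proof of Lemma 8

*Proof of (24).* We use an atomic decomposition in the manner of Coifman and Rochberg [22]. Assume that $\Gamma_F$ is trace class, with singular value decomposition $\sum_i\sigma_iu_iv_i^{\mathrm T}$. For a block vector $u=(u(a))_{a\ge0}$, put $\hat u(w)=\sum_a(a+1)u(a)w^a$. For $|w|<1$ define
$$D(w)=\sum_i\sigma_i\hat u_i(w)\hat v_i(w)^{\mathrm T}=\sum_{m\ge0}\binom{m+3}3F_{m+1}w^m.$$

Let $\mu$ be normalized area measure on the unit disk $\mathbb D$. We have
$$\int_{\mathbb D}|\hat u|^2(1-|w|^2)\,d\mu=\sum_a\frac{a+1}{a+2}|u(a)|^2\le\|u\|^2.$$
The Cauchy–Schwarz inequality gives
$$\int_{\mathbb D}\|D(w)\|_1(1-|w|^2)\,d\mu\le\|\Gamma_F\|_1. \tag{29}$$
Also $3\int_{\mathbb D}|w|^{2m}(1-|w|^2)^2d\mu=\binom{m+3}3^{-1}$. Comparing Fourier coefficients yields
$$F-F_0=3\int_{\mathbb D}D(w)(1-|w|^2)\,b_w\,d\mu,\qquad b_w(z)=\frac{(1-|w|^2)z}{1-\bar wz}. \tag{30}$$
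The integral converges absolutely because $|b_w|\le2$. By (29) and (30), it suffices to bound $\sum_\nu\int|b_w-J_\nu*b_w|$ uniformly in $w$.

By rotation, take $w=1-\delta\in[0,1)$, and regard $b=b_w$ as a function of $\omega$. Put
$$N(t)=\int|b(\omega+t)-2b(\omega)+b(\omega-t)|.$$
Since $J_\nu$ is even, (17) bounds the sum by $A\int_0^\pi N(t)t^{-2}dt$. We estimate $N$ using $|1-we^{\mathrm i\omega}|\ge(\delta+|\omega|)/A$ for $|\omega|\le\pi$.

For $t\le\delta$, the bound $|b''|\le A\delta/(\delta+|\omega|)^3$ gives $N(t)\le At^2/\delta$. For $t>\delta$, we integrate
$$|b(\omega+t)-b(\omega)|\le\frac{2\delta t}{|1-we^{\mathrm i\omega}|\,|1-we^{\mathrm i(\omega+t)}|}.$$
On $|\omega|\le2t$, one factor in the denominator is at least $t/A$. Elsewhere both are at least $|\omega|/A$. Hence $N(t)\le A\delta\log(et/\delta)$. The two estimates give $\int_0^\pi N(t)t^{-2}dt\le A$.

*Proof of (25).* By Parseval's identity and (17), the left side is at most
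$$A\sum_j\|F_j\|_2^2\int_0^\pi\frac{\sin^2(jt/2)}{t^2}dt\le A\sum_jj\|F_j\|_2^2=A\|\Gamma_F\|_2^2.$$

*Proof of (26).* Put $T_0=z$. For $j\ge1$, let $T_j$ be the polynomial whose coefficients equal 1 at $2^j$, vanish outside $(2^{j-1},2^{j+1})$, and are linear on either side of $2^j$. It is a sum of two modulated Fejér kernels with weights $1$ and $1/2$, so $\int|T_j|\le3/2$. Its lowest frequency is $\nu_j=2^{j-1}+1$, and we put $\nu_0=1$. The polynomials $H^{(j)}=T_j*H$ sum to $H-H_0$ coefficientwise.

Let $u$ be the pointwise polar factor of $H^{(j)}$. It has real Fourier coefficients, and $\|u\|\le1$. The function $\frac23T_j*u$ is admissible in (11) for the delay $\nu_j$. Therefore
$$\int\|H^{(j)}\|_1=\int\operatorname{tr}\bigl((T_j*u)^*H\bigr)\le\tfrac32e_{\nu_j}.$$
The nonzero part of $\Gamma_{H^{(j)}}$ equals $\int(z^{-a-b-1})_{0\le a,b<2^{j+1}}\otimes H^{(j)}$. The scalar matrix here has rank one and trace norm $2^{j+1}$. Since $e_\nu$ is nonincreasing,
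$$\|\Gamma_H\|_1\le3\sum_{j\ge0}2^je_{\nu_j}\le12\sum_{\nu\ge1}e_\nu.$$
∎
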